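\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\giv}{\,|\,}
\newcommand{\prob}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tail}{\mathcal T}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\title{Short proofs for constrained exchangeable partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gnedin's representation of constrained exchangeable partitions is deduced from one rearrangement identity, without de Finetti's theorem or boundary theory. For subexponential constraints and i.i.d.\ stick-breaking factors whose logarithm has finite positive variance, an elementary argument shows that the central limit theorem for the number of blocks, with the renewal-theoretic variance, holds exactly when the constraints satisfy a regularity condition. An example shows that the condition is not automatic.
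\end{abstract}

\section{Introduction}\label{intro}

Let $\Pi=(B_1,B_2,\ldots)$ be a random partition of $\Nat$, with blocks listed in the order of their least elements, and let $\Pi_n$ be its restriction to $[n]=\{1,\ldots,n\}$. We write $X_n=k$ when $n\in B_k$, so that $\Pi_n$ becomes the word $X_1\cdots X_n$ over the alphabet $\Nat$. This is the usual encoding by the allocation sequence \cite{PY}. For a word $w$ of length $n$, let $[w]$ denote the event $\{X_1\cdots X_n=w\}$.

Fix positive integers $\rho=(\rho_1,\rho_2,\ldots)$. We say that a letter $k$ is {\it established} in a word if it occurs there at least $\rho_k$ times. A word is {\it admissible} if, for every $k$, the letter $k+1$ occurs only after $k$ has been established. In terms of blocks, $B_k$ must collect $\rho_k$ elements before $B_{k+1}$ is opened. Relabelling the elements of $[n]$ rearranges the word, so the symmetry introduced by Gnedin \cite{G} takes the following form.

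\begin{definition}
The partition $\Pi$ is {\it constrained exchangeable} if all words $X_1\cdots X_n$ are almost surely admissible, and $\prob([w])=\prob([w'])$ whenever the admissible words $w$ and $w'$ are rearrangements of each other.
\end{definition}

\noindent
For instance, when $\rho=(1,2,1,\ldots)$ the words $12213$ and $11223$ are equally likely, while $12321$ is excluded. The choice $\rho=(1,1,\ldots)$ gives Pitman's partially exchangeable partitions \cite{PTRF}.

The main structural result of \cite{G}, its Proposition 4, says that the blocks of such a partition have frequencies, and that given the frequencies the partition grows by an explicit rule. For $\rho=(1,1,\ldots)$ there are two standard proofs, recalled in \cite[Section 2]{G26}. Pitman \cite{PTRF} relied on de Finetti's theorem, and Kerov \cite{Kerov} counted extensions of finite partitions to identify a Martin boundary. Both routes are sketched for general $\rho$ in \cite{G}.

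We prove the representation in full generality by moving one letter to a distant position and passing to a weak limit. The tools are weak compactness in $L^2$ and the strong law for coin tossing. There is no enumeration, and there are no directing measures to be matched across different conditionings. De Finetti's theorem for two-valued sequences comes out as a special case. The symmetry of an established block is also the starting point in \cite{PTRF,G}, and the use of weak limits of indicators for exchangeable events goes back to R\'enyi and R\'ev\'esz \cite{RR}.

The other principal result of \cite{G}, its Proposition 8, concerns the number $K_n$ of blocks of $\Pi_n$ under i.i.d.\ stick-breaking with two finite logarithmic moments. It asserts a strong law, a Gaussian limit and the asymptotics of two moments, provided that
\begin{equation}\label{growth}
\log r_k=o(k),\qquad\mbox{where } r_k:=\rho_1+\cdots+\rho_k .
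\end{equation}
The argument there, related to those in \cite{Sieve,chain}, traps $K_n$ between two renewal counts by means of uniform order statistics and large deviations; see also \cite[Section 5.1]{CW} for an extension of the first-order asymptotics. We use instead two applications of Markov's inequality, which compare the logarithms of the times when blocks are established with a random walk. Comparisons of this kind are classical for records \cite{Neuts,Shorrock}. No renewal theorem is needed, even for the variance.

This second result cannot be proved as printed, because {\it the Gaussian limit may fail under {\rm(\ref{growth})} alone}. For nondegenerate factors we obtain the strong law and the mean under (\ref{growth}). We obtain the Gaussian limit and the variance under an additional condition (\ref{reg}), which we show to be necessary for these two claims to hold together. Thus the proposition is proved in every case in which it is true.

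\section{Basic representation}\label{basic}

Let $(P_k)$ be nonnegative random variables with $\sum_kP_k\leq1$, and put $H_k=1-P_1-\cdots-P_k$, $H_0=1$. The letters established in an admissible word form a segment $1,\ldots,\ell$, possibly empty, and the next letter can only be one of $1,\ldots,\ell+1$. We say that $\Pi$ is {\it directed} by $(P_k)$ if, given $(P_k)$ and a word $X_1\cdots X_n$ with $\ell$ established letters,
\begin{equation}\label{rule}
X_{n+1}=\begin{cases}
k&\mbox{with probability }P_k,\quad 1\leq k\leq\ell,\\
\ell+1&\mbox{with probability }H_\ell .
\end{cases}
\end{equation}
These are rules (i)--(iii) of \cite[Section 3]{G}. An admissible word with letter counts $(\lambda_k)$ then has probability
$$
\ex\prod_k H_{k-1}^{\lambda_k\wedge\rho_k}\,P_k^{(\lambda_k-\rho_k)_+},
$$
so every directed partition is constrained exchangeable. The representation theorem is the converse.

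\begin{proposition}\label{rep}
Let $\Pi$ be constrained exchangeable, for an arbitrary $\rho$. Then almost surely the limits $P_k=\lim_n\#(B_k\cap[n])/n$ exist and satisfy $P_k\geq0$, $\sum_kP_k\leq1$. The partition $\Pi$ is directed by $(P_k)$.
\end{proposition}

\begin{proof}
Let $\tail=\bigcap_m\sigma(X_m,X_{m+1},\ldots)$ and fix $k$. The indicators $1(X_m=k)$ are bounded in $L^2$, so a subsequence converges weakly; {\it define} $P_k$ to be its limit. Closed subspaces are weakly closed, hence $P_k$ has a $\sigma(X_m,X_{m+1},\ldots)$-measurable version for every $m$. Taking the upper limit of these versions, we may assume that $P_k$ is $\tail$-measurable.

Let $k$ be established in an admissible word $w$ of length $n$. An extra letter $k$ inserted anywhere after $w$ has no effect on admissibility. So for any words $v,u$, the words $wkvu$ and $wvku$ are both admissible or both inadmissible, and in either case they are equally likely. Summing over all $v$ of length $m-n-1$ gives, for $m>n$,
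\begin{equation}\label{move}
\prob([wk]\cap A)=\prob([w]\cap\{X_m=k\}\cap A)
\end{equation}
for every cylinder event $A$ in the variables $X_{m+1},X_{m+2},\ldots$. Both sides are measures in $A$, so (\ref{move}) extends to the $\sigma$-field generated by these variables, which contains $\tail$. Sending $m\to\infty$ along the subsequence, we get
$$
\prob([wk]\cap A)=\ex[P_k;\,[w]\cap A],\qquad A\in\tail .
$$
In other words,
\begin{equation}\label{predict}
\prob(X_{n+1}=k\giv X_1,\ldots,X_n,\tail)=P_k\quad\mbox{when $k$ is established in }X_1\cdots X_n .
\end{equation}
The only other letter allowed at step $n+1$ is the first unestablished one, which must take the remaining probability. This is (\ref{rule}) conditionally on $\tail$. As $(P_k)$ is $\tail$-measurable, (\ref{rule}) also holds conditionally on $(P_k)$.

It remains to identify $P_k$. By (\ref{predict}), given $\tail$ and an event $[w]$ as above, the indicators $1(X_m=k)$, $m>n$, are independent with mean $P_k$. By the strong law, $B_k$ has frequency $P_k$ almost surely on each of these countably many events. Outside their union $B_k$ is finite, so the indicators tend to $0$, and both their weak limit $P_k$ and the frequency vanish. Finally, frequencies of disjoint sets are nonnegative and sum to at most $1$.
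\end{proof}

\noindent
To recover de Finetti's theorem, take $\rho=(1,1,\ldots)$ and put the letter $1$ in front of an exchangeable sequence with values in $\{1,2\}$.

\section{The formation sequence}\label{formation}

Let $\Pi$ be directed by $(P_k)$, and suppose that all terms of $H=(H_k)$ are positive. As in \cite{G}, the {\it formation sequence} consists of the times $T_k$ at which the letters $k$ become established; we set $T_0=0$. Its counting function $N_n=\max\{k:T_k\leq n\}$ satisfies
\begin{equation}\label{KN}
N_n\leq K_n\leq N_n+1,
\end{equation}
since at most one nonempty block is not yet established. Put
$$
S_j=-\log H_j,\qquad V_k=\max_{0\leq j<k}(S_j+\log\rho_{j+1}),\qquad D_k=\log T_k-V_k .
$$
The next estimate is all that we need to know about the sampling.

\begin{proposition}\label{markov}
For $k\geq1$ and $y>0$,
\begin{equation}\label{two}
\prob(T_k>y\giv H)\leq ke^{V_k}/y,\qquad \prob(T_k\leq y\giv H)\leq ye^{-V_k}.
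\end{equation}
Consequently $\prob(|D_k|>x)\leq2ke^{-x}$ for $x>0$.
\end{proposition}

\begin{proof}
By (\ref{rule}), given $H$ the gap $T_{j+1}-T_j$ is the number of tosses needed to obtain $\rho_{j+1}$ heads from a coin with head probability $H_j$. Hence $\ex[T_k\giv H]=\sum_{j<k}\rho_{j+1}/H_j\leq ke^{V_k}$, and Markov's inequality gives the first bound.

If $T_k\leq y$, then for each $j<k$ that coin shows at least $\rho_{j+1}$ heads in its first $\lfloor y\rfloor$ tosses. By Markov's inequality this has probability at most $yH_j/\rho_{j+1}$, and the best $j$ gives the second bound. For the last claim take $y=e^{V_k\pm x}$.
\end{proof}

\section{Counting the blocks}\label{counting}

From now on $H_k=W_1\cdots W_k$, with i.i.d.\ factors $W_k\in(0,1]$. Write $\mu=\ex[-\log W_1]$ and $\sigma^2=\Var[-\log W_1]$. Then $(S_j)$ is a random walk with nonnegative steps, and $M_j=S_j-\mu j$ is its centred version. Replacing $S_j$ by its mean in the definition of $V_k$ gives the nondecreasing sequence
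$$
a_k=\max_{0\leq j<k}(\mu j+\log\rho_{j+1}),\qquad 0\leq a_k-\mu(k-1)\leq\log r_k .
$$
Under (\ref{growth}) we have $a_k\sim\mu k$. The regularity condition asks for the same slope on the scale $\sqrt k$:
\begin{equation}\label{reg}
\lim_{k\to\infty}\frac{a_{k+\lfloor x\sqrt k\rfloor}-a_k}{\sqrt k}=\mu x\qquad\mbox{for every real }x .
\end{equation}
It holds whenever $\log r_k=o(\sqrt k)$, in particular for all polynomially bounded constraints. It also holds for $\rho_k=\lceil\exp(k^\alpha)\rceil$ with $0<\alpha<1$, where $a_k=\mu(k-1)+\log\rho_k$. We denote by $\Phi$ the standard Gaussian distribution function.

\begin{proposition}\label{CLT}
Assume $0<\mu<\infty$ and {\rm(\ref{growth})}.
\begin{itemize}
\item[{\rm(i)}] We have $K_n\sim\mu^{-1}\log n$ almost surely, and $\ex K_n\sim\mu^{-1}\log n$.
\item[{\rm(ii)}] If $0<\sigma^2<\infty$, then as $k\to\infty$, uniformly in $n$,
\begin{equation}\label{gauss}
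\prob(N_n<k)=\Phi\left(\frac{a_k-\log n}{\sigma\sqrt k}\right)+o(1).
\end{equation}
\item[{\rm(iii)}] If $0<\sigma^2<\infty$ and {\rm(\ref{reg})} holds, then $(K_n-\ex K_n)/\sqrt{\Var K_n}$ converges in law to $\Phi$, and $\Var K_n\sim\sigma^2\mu^{-3}\log n$.
\end{itemize}
\end{proposition}

\noindent
In \cite{G} the constant $\sigma^2\mu^{-3}$ is misprinted in the denominator; compare \cite[Proposition 5]{chain}.

\begin{proof}
(i) Proposition \ref{markov} with $x=3\log k$ and the Borel--Cantelli lemma give $D_k=O(\log k)$ almost surely. Since $S_{k-1}\leq V_k\leq S_{k-1}+\log r_k$, the strong law for $(S_k)$ yields $\log T_k\sim\mu k$. Inverting, $N_n\sim\mu^{-1}\log n$ almost surely.

Let $L=\lceil C\log n\rceil$, where $C>1/\mu$ is so large that $(\ex W_1)^C\leq e^{-4}$. By (\ref{two}),
$$
\prob(N_n>L)=\prob(T_{L+1}\leq n)\leq n\,\ex H_L\leq n^{-3}.
$$
As $N_n\leq n$, it follows that
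\begin{equation}\label{cut}
\ex[N_n^2;\,N_n>L]\leq1/n .
\end{equation}
Bounded convergence on $\{N_n\leq L\}$ now gives the mean, and (\ref{KN}) transfers both claims to $K_n$.

\smallskip
(ii) Put $h=k-1-\lceil\mu^{-1}\log r_k\rceil$, so that $h\sim k$ and $\mu h+\log r_k\leq\mu(k-1)$. By this inequality the maximum defining $a_k$ is attained at some $j\geq h$, while for $j<h$
$$
S_j+\log\rho_{j+1}\leq S_h+\log r_k\leq M_h+a_k .
$$
Therefore, for large $k$,
$$
\min_{h\leq j<k}M_j\leq V_k-a_k\leq\max_{h\leq j<k}M_j .
$$
By Kolmogorov's inequality,
$$
\prob\Big(\max_{h\leq j<k}|M_j-M_h|>\varepsilon\sqrt k\Big)\leq\frac{\sigma^2(k-h)}{\varepsilon^2k}\to0 .
$$
Together with $D_k=O(\log k)$, this shows that $(\log T_k-a_k-M_h)/\sqrt k\to0$ in probability. By the central limit theorem for $M_h$, the distribution function of $(\log T_k-a_k)/(\sigma\sqrt k)$ converges to $\Phi$, and does so uniformly because $\Phi$ is continuous. Since $\{N_n<k\}=\{\log T_k>\log n\}$, we obtain (\ref{gauss}).

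\smallskip
(iii) For large $n$ define $m$ by $a_m\leq\log n<a_{m+1}$. Then $m\sim\mu^{-1}\log n$ and $m\leq L$. Monotonicity and (\ref{reg}) give $\log n=a_m+o(\sqrt m)$. Taking $k=m+\lfloor x\sqrt m\rfloor$ in (\ref{gauss}), we find
\begin{equation}\label{limit}
\prob(N_n-m<\lfloor x\sqrt m\rfloor)\to\Phi(\mu x/\sigma).
\end{equation}
So $(N_n-m)/\sqrt m$ has a centred Gaussian limit with variance $\sigma^2/\mu^2$. It suffices to show that its squares are uniformly integrable. Indeed, (\ref{KN}) then gives $\ex K_n=m+o(\sqrt m)$ and $\Var K_n\sim\sigma^2m/\mu^2$, and both assertions follow.

By (\ref{reg}) there is $k_0$ such that $a_{k+\lfloor\sqrt k\rfloor}-a_k\geq\mu\lfloor\sqrt k\rfloor/2$ for $k\geq k_0$. Making such steps from $i\vee k_0$ for as long as they do not pass $j$, we get
$$
j-i\leq2\mu^{-1}(a_j-a_i)+\sqrt j+k_0,\qquad 1\leq i\leq j .
$$
Let $Z=\max_{1\leq k\leq L}|\log T_k-a_k|$ and write $N=N_n$. If $m<N\leq L$, then $a_N-a_{m+1}\leq a_N-\log T_N\leq Z$. If $N<m$, then $a_m-a_{N+1}\leq\log T_{N+1}-a_{N+1}\leq Z$. Hence
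$$
|N-m|\leq2\mu^{-1}Z+\sqrt L+k_0+1\qquad\mbox{on }\{N\leq L\}.
$$
In view of (\ref{cut}) and $L=O(m)$, we only need uniform integrability of $Z^2/L$.

Now $Z\leq D^*+M^*$, where $D^*=\max_{k\leq L}|D_k|$ and $M^*=\max_{j\leq L}|M_j|$. Proposition \ref{markov} gives $\prob(D^*>x)\leq2L^2e^{-x}$, so $\ex(D^*)^2=O(\log^2L)=o(L)$. The variables $M_L^2/L$ are uniformly integrable, since they are nonnegative, converge in law, and have the same mean $\sigma^2$ as their limit. This property passes to $(M^*)^2/L$ by Doob's inequality for the submartingale $(|M_j|/\sqrt L-c)_+$, which reads
\[
\ex\big(M^*/\sqrt L-c\big)_+^2\leq4\,\ex\big(|M_L|/\sqrt L-c\big)_+^2,\qquad c>0 .\qedhere
\]
\end{proof}

Formula (\ref{gauss}) also shows that the extra condition cannot be weakened.

\begin{proposition}\label{nec}
Assume $0<\mu<\infty$, $0<\sigma^2<\infty$ and {\rm(\ref{growth})}. If both conclusions of Proposition {\rm\ref{CLT}(iii)} hold, then so does {\rm(\ref{reg})}.
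\end{proposition}

\begin{proof}
Let $k\to\infty$ and $n=\lceil e^{a_k}\rceil$, so that $\log n=a_k+o(1)\sim\mu k$. By hypothesis and (\ref{KN}), the variable $\mu(N_n-\ex K_n)/(\sigma\sqrt k)$ converges in law to $\Phi$. By (\ref{gauss}) we have $\prob(N_n<k)\to1/2$, which forces $\ex K_n=k+o(\sqrt k)$. Hence $\prob(N_n<j)\to\Phi(\mu x/\sigma)$ for $j=k+\lfloor x\sqrt k\rfloor$. Comparing this with (\ref{gauss}) at the index $j$, we get $(a_j-a_k)/\sqrt k\to\mu x$.
\end{proof}

\section{Example: rare large constraints}\label{example}

Take any factors with $0<\mu<\infty$ and $0<\sigma^2<\infty$, for instance uniform ones. Let $\rho_k=\lceil\exp(k^{3/4})\rceil$ for $k=2,4,8,\ldots$, and $\rho_k=1$ otherwise. Then $\log r_k=O(k^{3/4})$, so all hypotheses of \cite[Proposition 8]{G} are met. When $k$ is a large power of two,
$$
a_{k-1}=\mu(k-2),\qquad a_k\geq\mu(k-1)+k^{3/4}.
$$
For such $k$ choose $n=\lceil\exp(\mu k+\tfrac12k^{3/4})\rceil$. By (\ref{gauss}), $\prob(N_n<k-1)\to0$ and $\prob(N_n<k)\to1$. Along this subsequence, therefore,
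$$
\prob(K_n\in\{k-1,k\})\to1,
$$
and no centring and scaling of $K_n$ can produce a standard Gaussian limit. The count stalls while a single block collects its quota.

The example locates the gap in the argument of \cite{G}. Condition (\ref{growth}) makes the two renewal counts used there agree up to $o(\log n)$. That is enough for the strong law, but the Gaussian limit would require agreement up to $o(\sqrt{\log n})$.

\end{document}
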